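\documentclass{article}

\usepackage[top=1in, bottom=1.25in, left=1.10in, right=1.10in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dR}{d_{\mathcal{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}

\title{A Short Convergence Proof for Communication Efficient\\ Parallel Optimization on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When data are spread over many machines, one can avoid most communication by minimizing a local loss that has been corrected with the global gradient. Saparbayeva, Zhang and Lin extended this method to parameters on a manifold and bounded the distance from its output to the global empirical minimizer. We give a short, self-contained proof of their theorem. It rests on one application of a moment bound and on one-variable calculus along geodesics. The argument needs fewer assumptions than the original, removes the number of machines from the failure probability, and replaces the constant term in the error factor by a term of order $n^{-1/2}$.
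\end{abstract}

\section{Introduction}
\label{sec-intro}

Directions, subspaces and shapes are naturally described as points of a manifold, and they are often estimated by minimizing an empirical loss. If the sample is stored on several machines, every evaluation of this loss costs a round of communication. Surrogate methods \cite{Shamir, JLY} reduce the cost: the machines exchange gradients at a single point, and one of them then minimizes a corrected version of its own loss.

Saparbayeva, Zhang and Lin \cite{SZL} formulated such a method on manifolds by means of a retraction. Their main result, Theorem~2 of \cite{SZL}, bounds the error after one step in terms of the error before it. The proof transports gradients and Hessians along retraction curves and keeps track of the resulting correction terms.

We show that this calculation is unnecessary. The surrogate minus the global loss is a real-valued function with a critical point at the initial estimator, so the mean value inequality controls its gradient. Our proof has the following features:
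\begin{enumerate}[label=(\arabic*)]
\item It does not differentiate along retraction curves and uses no matrix concentration inequality. Its two lemmas are elementary and are proved in a few lines each.
\item It involves only two samples, the local one and the pooled one, so no union bound over machines is needed.
\item It covers every global minimizer of the surrogate, and it dispenses with both hypotheses that \cite{SZL} places on the surrogate's Hessian.
\item It gives a sharper bound, from which local geometric convergence of the algorithm follows.
\end{enumerate}

Section~\ref{sec:related} recalls the earlier results, and Section~\ref{sec-manifold} describes the algorithm. Section~\ref{sec:theory} contains the regularity conditions and our theorem. Section~\ref{sec:examples} gives two examples concerning identifiability, and Section~\ref{sec:conclusion} concludes. The complete proof follows the references.

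\section{Related work}
\label{sec:related}

Let $x_{ij}$, $1\le i\le n$, $1\le j\le m$, be $N=mn$ i.i.d.\ observations, of which machine $j$ holds $x_{1j},\dots,x_{nj}$. For a loss $\cL(\theta,x)$ with $\theta\in\Theta$, the local, global and population losses are
\[
\cL_j(\theta)=\frac1n\sum_{i=1}^n\cL(\theta,x_{ij}),\qquad
\cL_N(\theta)=\frac1m\sum_{j=1}^m\cL_j(\theta),\qquad
\cL^*(\theta)=\E\,\cL(\theta,x).
\]
Let $\hat\theta$ and $\theta^*$ minimize $\cL_N$ and $\cL^*$ over $\Theta$, and put $I(\theta)=\nabla^2\cL^*(\theta)$.

For $\Theta\subset\mathbb R^d$ and an initial estimator $\bar\theta$, the Iterative Local Estimation Algorithm (ILEA) of Jordan, Lee and Yang \cite{JLY} minimizes $\cL_1(\theta)-\langle\nabla\cL_1(\bar\theta)-\nabla\cL_N(\bar\theta),\theta\rangle$. Their analysis builds on the ``good events'' of Zhang, Duchi and Wainwright \cite{ZDW}. The error of such a step is governed by the ratio of the discrepancy between Hessians to the strong convexity constant. This was shown by Shamir, Srebro and Zhang \cite{Shamir} for quadratic losses and by Fan, Guo and Wang \cite{FGW} for convex losses on $\mathbb R^d$. In these works the correction term is linear and leaves the Hessian unchanged, which is no longer so on a manifold.

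The manifold result reads as follows. The retraction $\cR$, the distance $\dR$ and the surrogate $\tL_s$ on machine $s$ are defined in Section~\ref{sec-manifold}.

\begin{theorem}[{\cite[Theorem~2]{SZL}}]
\label{thm:old}
Assume the regularity conditions of \cite[Section~4]{SZL}, and let $\bar\theta$ belong to the neighborhood $U$ of $\theta^*$ on which they hold. Assume also the two bounds stated there on $\nabla^2\tL_s$, namely closeness to $I(\theta^*)$ at $\theta^*$ and a Lipschitz bound. With probability at least $1-C_1mn^{-8}$, every minimizer $\tilde\theta$ of $\tL_s$ obeys
\begin{multline}
\label{eq:old}
\dR(\tilde\theta,\hat\theta)\le C_2\Big(1+\dR(\bar\theta,\hat\theta)+\dR(\theta^*,\hat\theta)\\
+C_3\big\|(D\cR_{\theta^*}^{-1}\hat\theta)^*\big(\nabla^2\cL_s(\theta^*)-\nabla^2\cL_N(\theta^*)\big)(D\cR_{\hat\theta}^{-1}\theta^*)^{-1}\big\|\Big)\,\dR(\bar\theta,\hat\theta),
\end{multline}
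where $C_1,C_2,C_3$ do not depend on $(m,n,N)$.
\end{theorem}

The only earlier proof known to us is the one in \cite{SZL}. It uses four lemmas, including a matrix moment inequality, and a good event for each machine. It then expands $\nabla\tL_s(\hat\theta)$ along a retraction curve into integrals of transported Hessians and remainders involving the covariant derivative of $D\cR^{-1}$. The remainders require an assumption of their own, and they produce the term $1$ in \eqref{eq:old}.

We retain the idea of a good event from \cite{ZDW, JLY, SZL} and the comparison of Hessians from \cite{Shamir, FGW}. Neither of our lemmas is new. Lemma~\ref{lem:moment} is the classical moment method, and Lemma~\ref{lem:stab} is the geodesic form of a standard stability estimate for minimizers (compare \cite[Section~4.4]{BS}). Our contribution is to show that they suffice for the whole of Theorem~\ref{thm:old}.

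\section{Parallel optimization on manifolds}
\label{sec-manifold}

Let $\Theta$ be a subset of a $d$-dimensional Riemannian manifold $M$ with geodesic distance $d_g$. We write $\nabla$ and $\nabla^2$ for the Riemannian gradient and Hessian. The norm of an operator is its spectral norm.

A retraction is a smooth map $\cR:TM\to M$ with $\cR_p(0)=p$ and $D\cR_p(0)=\id$. By the inverse function theorem, it has an inverse $\cR_p^{-1}q\in T_pM$ that is smooth in $(p,q)$ near the diagonal. To form the surrogate one needs this \emph{lifting} on all of $\Theta\times\Theta$; away from the diagonal we use only that it is bounded. The differential of $\cR_p^{-1}$ at $q$ is denoted by $D\cR_p^{-1}q:T_qM\to T_pM$, and it is the identity when $p=q$. Finally, $\dR(p,q)$ is the length of the curve $t\mapsto\cR_p(t\cR_p^{-1}q)$, $0\le t\le1$. In particular $d_g\le\dR$.

For $v\in T_pM$ put $\ell_{p,v}(\theta)=\langle v,\cR_p^{-1}\theta\rangle$. The surrogate of \cite{SZL} on machine $s$ is
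\begin{equation}
\label{eq:surrogate}
\tL_s=\cL_s-\ell_{\bar\theta,v},\qquad v=\nabla\cL_s(\bar\theta)-\nabla\cL_N(\bar\theta).
\end{equation}
One step of the algorithm replaces $\bar\theta$ by a minimizer $\tilde\theta$ of $\tL_s$ over $\Theta$, and the machine may change from step to step. Since $\nabla\ell_{p,v}(p)=v$, we have
\begin{equation}
\label{eq:critical}
\nabla(\tL_s-\cL_N)(\bar\theta)=0.
\end{equation}

\section{Convergence rates of the algorithm}
\label{sec:theory}

Let $U$ be a neighborhood of $\theta^*$ in $\Theta$; we allow $\theta^*$ to lie on the boundary of $\Theta$. As is implicit in \cite{SZL}, the loss is continuous on $\Theta$ and twice continuously differentiable on $U$, and $\cL^*$ may be differentiated under the expectation. We use the following regularity conditions.

\begin{enumerate}
\item The set $\Theta$ is compact, any $p,q\in\Theta$ are joined by a minimizing geodesic $[p,q]\subset\Theta$, and $\dR\le L'd_g$ on $\Theta\times\Theta$ for some $L'\ge1$.
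\item $I(\theta^*)\succeq\mu_-\id$ for some $\mu_->0$.
\item Let $f_k$ be the average loss of $k$ independent observations. For each $\delta>0$ there is $\varepsilon>0$ with
\begin{equation}
\label{eq:ident}
\Prob\Big\{\inf_{d_g(\theta,\theta^*)\ge\delta}\big(f_k(\theta)-f_k(\theta^*)\big)<\varepsilon\Big\}=O(k^{-8}).
\end{equation}
\item We have $\E\|\nabla\cL(\theta^*,x)\|^{16}\le G^{16}$ and $\E\|\nabla^2\cL(\theta^*,x)-I(\theta^*)\|^{16}\le L^{16}$. Moreover, with $A_\theta=D\cR_\theta^{-1}\hat\theta$,
\begin{equation}
\label{eq:lip}
\big\|A_\theta^*\nabla^2\cL(\theta,x)A_\theta-A_{\theta^*}^*\nabla^2\cL(\theta^*,x)A_{\theta^*}\big\|\le\cK(x)\,\dR(\theta,\theta^*)\qquad(\theta\in U),
\end{equation}
where $\E\,\cK^{16}\le K^{16}$.
\end{enumerate}

Conditions 1, 2 and 4 are parts of the conditions with the same numbers in \cite[Section~4]{SZL}. In particular, \eqref{eq:lip} is the last of the three Lipschitz-type inequalities there, taken at $\theta'=\theta^*$, and the other two are not needed. We read two pieces of notation as the proof in \cite{SZL} uses them. The distance printed as $d_{\cR_{\bar\theta}}$ is $\dR$, and the bound printed as $\E\,\cK\le K^{16}$ is the sixteenth-moment bound of \cite[Assumption~PD]{JLY}.

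Condition 3 is weaker than its counterpart in \cite{SZL}, which in our notation is
\begin{equation}
\label{eq:ident-old}
\inf_k\ \Prob\Big\{\inf_{d_g(\theta,\theta^*)\ge\delta}\big|f_k(\theta)-f_k(\theta^*)\big|\ge\varepsilon\Big\}=1.
\end{equation}
To see this, fix $\theta$ with $d_g(\theta,\theta^*)\ge\delta$ and let $Z=\cL(\theta,x)-\cL(\theta^*,x)$. If the support of $Z$ had points of both signs, some sample mean of $Z$ would fall in $(-\varepsilon,\varepsilon)$ with positive probability. As $\E Z\ge0$, \eqref{eq:ident-old} therefore forces $Z\ge\varepsilon$ almost surely. Applying this to a countable dense set of such $\theta$ shows that the probability in \eqref{eq:ident} is zero.

We measure the discrepancy between machine $s$ and the pooled sample by
\[
\Delta_s=\|\nabla\cL_s(\theta^*)-\nabla\cL_N(\theta^*)\|+\|\nabla^2\cL_s(\theta^*)-\nabla^2\cL_N(\theta^*)\|.
\]

\begin{theorem}
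\label{thm:main}
Assume Conditions 1--4 and fix a machine $s$. There are constants $C_1,C_2$, independent of $(m,n,N)$, such that the following holds with probability at least $1-C_1n^{-8}$. We have $\Delta_s\le1$, and for every $\bar\theta\in U$ and every minimizer $\tilde\theta$ of $\tL_s$ over $\Theta$,
\begin{equation}
\label{eq:main}
\dR(\tilde\theta,\hat\theta)\le C_2\Big(\Delta_s+\dR(\bar\theta,\hat\theta)+\dR(\theta^*,\hat\theta)\Big)\,\dR(\bar\theta,\hat\theta).
\end{equation}
\end{theorem}

Theorem~\ref{thm:old} follows at once, because $\Delta_s\le1$ and the last term in the bracket of \eqref{eq:old} is nonnegative. The event is the same for all $\bar\theta$, so the initial estimator may depend on the data in any way.

By Lemma~\ref{lem:moment}, $\Delta_s=O_{\Prob}(n^{-1/2})$, so \eqref{eq:main} also shows that the algorithm contracts. Choose $\tau>0$ such that $6C_2\tau\le1$ and $U$ contains every $\theta\in\Theta$ with $d_g(\theta,\theta^*)\le2\tau$. By Theorem~\ref{thm:main}, Lemma~\ref{lem:moment} and Condition~3, with probability $1-O(mn^{-8})$ we have $\dR(\theta^*,\hat\theta)\le\tau$, and both \eqref{eq:main} and $\Delta_s\le\tau$ hold on all machines. If in addition $\dR(\theta_0,\hat\theta)\le\tau$, induction shows that the iterates stay in $U$ and satisfy $\dR(\theta_t,\hat\theta)\le2^{-t}\dR(\theta_0,\hat\theta)$.

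\section{Examples}
\label{sec:examples}

The two examples below explain the form of Condition~3. They play no part in the proof.

\subsection{Fr\'echet means on manifolds}

Suppose that $\Theta$ is compact, that $\theta^*$ is the unique minimizer of $\cL^*$, and that every $\cL(\cdot,x)$ is $H$-Lipschitz. This covers unique intrinsic and extrinsic Fr\'echet means on a compact manifold. Let $3\varepsilon>0$ be the minimum of $\cL^*-\cL^*(\theta^*)$ on $\{d_g(\cdot,\theta^*)\ge\delta\}$, and take a finite $(\varepsilon/H)$-net of this set. By Lemma~\ref{lem:moment}, with probability $1-O(k^{-8})$ the function $f_k-f_k(\theta^*)$ is at least $2\varepsilon$ on the net, and hence at least $\varepsilon$ on the whole set. Thus Condition~3 holds, although \eqref{eq:ident-old} in general does not.

\subsection{Identifiability without a rate}

Suppose we ask only that the probability in \eqref{eq:ident} tend to zero, as in \cite[Assumption~PC]{JLY}. Our proof then gives \eqref{eq:main} with probability tending to one, but the rate $n^{-8}$ can fail, even for \eqref{eq:old}.

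Take $M=\mathbb R$, $\cR_\theta\xi=\theta+\xi$, $\Theta=[-1,3]$, $U=(-1,1)$ and $\cL(\theta,x)=\theta^2+x\varphi(\theta)$. Here $\varphi$ is smooth and supported in $[1,3]$, with $0\le\varphi\le1=\varphi(2)$, and $x$ is symmetric stable of index $3/2$. Then $\theta^*=0$ and the loss equals $\theta^2$ on $U$, so all the local hypotheses hold. The weakened Condition~3 holds by the law of large numbers.

Let $m=2$ and $\bar\theta=0$, so that $\tL_1=\cL_1$. The local sample means $\bar x_1,\bar x_2$ are independent copies of $n^{-1/3}x$, and $\Prob(x>t)\sim ct^{-3/2}$ with $c>0$. Hence the event $\{-6\le\bar x_1\le-5,\ \bar x_2\ge6\}$ has probability of order $n^{-1}$. On this event $\hat\theta=0=\bar\theta$, while $\tL_1(2)<\tL_1(0)$ forces $\tilde\theta\ne0$. So \eqref{eq:old} fails there.

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for ILEA on manifolds comes down to the identity \eqref{eq:critical} and the stability of a strongly convex minimization problem. In particular, the symmetry of retraction curves and the triangle inequality for $\dR$, both required in \cite{SZL}, are not needed. As in Theorem~\ref{thm:old}, the constants may depend on the model and its dimension. We have not optimized this dependence, for which matrix moment inequalities such as those in \cite{ZDW} would be the natural tool.

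\begin{thebibliography}{9}

\bibitem{BS}
J.~F. Bonnans and A.~Shapiro.
\newblock \emph{Perturbation Analysis of Optimization Problems}.
\newblock Springer, 2000.

\bibitem{FGW}
J.~Fan, Y.~Guo, and K.~Wang.
\newblock Communication-efficient accurate statistical estimation.
\newblock \emph{Journal of the American Statistical Association}, 118:1000--1010, 2023. arXiv:1906.04870.

\bibitem{JLY}
M.~I. Jordan, J.~D. Lee, and Y.~Yang.
\newblock Communication-efficient distributed statistical inference.
\newblock \emph{Journal of the American Statistical Association}, 114:668--681, 2019. arXiv:1605.07689.

\bibitem{SZL}
B.~Saparbayeva, M.~M. Zhang, and L.~Lin.
\newblock Communication efficient parallel algorithms for optimization on manifolds.
\newblock In \emph{Advances in Neural Information Processing Systems 31}, pages 3574--3584, 2018. arXiv:1810.11155.

\bibitem{Shamir}
O.~Shamir, N.~Srebro, and T.~Zhang.
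\newblock Communication-efficient distributed optimization using an approximate Newton-type method.
\newblock In \emph{Proceedings of the 31st International Conference on Machine Learning}, 2014.

\bibitem{ZDW}
Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright.
\newblock Communication-efficient algorithms for statistical optimization.
\newblock \emph{Journal of Machine Learning Research}, 14:3321--3363, 2013. arXiv:1209.4129.

\end{thebibliography}

\clearpage
\section*{Proof of Theorem~\ref{thm:main}}

\begin{lemma}
\label{lem:moment}
If $Y_1,\dots,Y_k$ are i.i.d.\ centered vectors in a Euclidean space and $\eta>0$, then
\[
\Prob\Big\{\Big\|\frac1k\sum_{i=1}^kY_i\Big\|>\eta\Big\}\le(8/\eta)^{16}\,\E\|Y_1\|^{16}\,k^{-8}.
\]
\end{lemma}

\begin{proof}
We may assume $\E\|Y_1\|^{16}<\infty$. Expand $\|\sum_iY_i\|^{16}$ into products $\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{15}},Y_{i_{16}}\rangle$. A product in which some index occurs exactly once has mean zero. The others involve at most eight distinct indices, so there are at most $8^{16}k^8$ of them, and each has mean at most $\E\|Y_1\|^{16}$ by H\"older's inequality. Now apply Markov's inequality.
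\end{proof}

\begin{lemma}
\label{lem:stab}
Let $p$ and $q$ minimize $F$ and $f$ over $\Theta$, respectively. Suppose that $F$ is differentiable at $p$, and that $f$ is $C^2$ with $\nabla^2f\succeq\mu\,\id$ on $[p,q]$. Then $\mu\,d_g(p,q)\le\|\nabla(f-F)(p)\|$.
\end{lemma}

\begin{proof}
Assume $T=d_g(p,q)>0$ and let $\gamma:[0,T]\to\Theta$ traverse $[p,q]$ at unit speed. Minimality gives $(f\circ\gamma)'(T)\le0\le(F\circ\gamma)'(0)$. Since $(f\circ\gamma)''\ge\mu$,
\[
\mu T\le(f\circ\gamma)'(T)-(f\circ\gamma)'(0)\le(F\circ\gamma)'(0)-(f\circ\gamma)'(0)\le\|\nabla(f-F)(p)\|.\qedhere
\]
\end{proof}

We also use the mean value inequality
\begin{equation}
\label{eq:mvi}
\|\nabla f(q)\|\le\|\nabla f(p)\|+d_g(p,q)\max_{[p,q]}\|\nabla^2f\|,
\end{equation}
which is the Euclidean one applied to the coordinates of $\nabla f$ in a parallel orthonormal frame along $[p,q]$.

\paragraph{Constants.}
Let $B(r)=\{\theta\in\Theta:d_g(\theta,\theta^*)\le r\}$. If $p,q\in B(r)$, every point of $[p,q]$ is within distance $r$ of an endpoint, so $[p,q]\subset B(2r)$. Put $\kappa=(K+1)L'\ge1$. The lifting is bounded, it is smooth near the diagonal, and $D\cR_p^{-1}p=\id$. We can therefore fix $0<r\le\min\{1,\mu_-/(16\kappa)\}$ and $\Lambda\ge1$ such that $B(2r)\subset U$ and, for all $p,q\in B(2r)$, $\xi\in T_qM$ and $v\in T_pM$,
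\begin{gather}
\label{eq:iso}
\tfrac12\|\xi\|^2\le\|(D\cR_p^{-1}q)\xi\|^2\le2\|\xi\|^2,\\
\label{eq:tilt}
\sup_\Theta|\ell_{p,v}|\le\Lambda\|v\|,\qquad\|\nabla^2\ell_{p,v}(q)\|\le\Lambda\|v\|.
\end{gather}
Take $\varepsilon$ from Condition~3 with $\delta=r$, and set
\[
\omega_0=\min\Big\{r,\ \frac{\varepsilon}{12\kappa\Lambda},\ \frac{\mu_-}{64\kappa\Lambda}\Big\},\qquad
\eta=\frac{\omega_0}{5+8/\mu_-}\le\frac{\min\{1,\mu_-\}}{4}.
\]
None of these constants depends on $(m,n,N)$ or on the data.

\paragraph{The good event.}
Each $f\in\{\cL_s,\cL_N\}$ is an average over at least $n$ i.i.d.\ observations. Let $K_f$ be the average of $\cK$ over the same observations. Apply Lemma~\ref{lem:moment} to the vector $(\nabla\cL(\theta^*,x),\nabla^2\cL(\theta^*,x),\cK(x))$ minus its mean, with the Frobenius norm on the middle entry. Together with Condition~3, this shows that with probability at least $1-C_1n^{-8}$ both functions $f$ satisfy
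\begin{gather}
\label{eq:good1}
\|\nabla(f-\cL^*)(\theta^*)\|\le\eta,\qquad\|\nabla^2f(\theta^*)-I(\theta^*)\|\le\eta,\qquad K_f\le K+1,\\
\label{eq:good2}
f\ge f(\theta^*)+\varepsilon\quad\text{on }\Theta\setminus B(r).
\end{gather}
We work on this event from now on. It gives $\Delta_s\le4\eta\le1$ and $\hat\theta\in B(r)$, so \eqref{eq:iso} applies to $A_\theta$ for every $\theta\in B(2r)$.

\paragraph{The Hessians near $\theta^*$.}
For $\theta\in B(2r)$, averaging \eqref{eq:lip} gives
\begin{equation}
\label{eq:avg}
\big\|A_\theta^*\nabla^2f(\theta)A_\theta-A_{\theta^*}^*\nabla^2f(\theta^*)A_{\theta^*}\big\|\le\kappa\,d_g(\theta,\theta^*)\le\frac{\mu_-}{8}.
\end{equation}
By \eqref{eq:good1} and \eqref{eq:iso}, the second operator is at least $\frac12(\mu_--\eta)\id\succeq\frac38\mu_-\id$. Hence the first is at least $\frac14\mu_-\id$, and \eqref{eq:iso} yields
\begin{equation}
\label{eq:convex}
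\nabla^2\cL_s\succeq\frac{\mu_-}{8}\id\quad\text{and}\quad\nabla^2\cL_N\succeq\frac{\mu_-}{8}\id\qquad\text{on }B(2r).
\end{equation}
Put $u=\cL_s-\cL_N$. Combining the two instances of \eqref{eq:avg} with \eqref{eq:iso}, we also obtain
\begin{equation}
\label{eq:similar}
\|\nabla^2u(\theta)\|\le2\|A_\theta^*\nabla^2u(\theta)A_\theta\|\le4\|\nabla^2u(\theta^*)\|+4\kappa\,d_g(\theta,\theta^*)\qquad\text{on }B(2r).
\end{equation}

\paragraph{The error bound.}
Write $e=d_g(\bar\theta,\hat\theta)$, $b=d_g(\theta^*,\hat\theta)$ and $\omega=\Delta_s+e+b$. Since $d_g\le\dR\le L'd_g$, it suffices to bound $d_g(\tilde\theta,\hat\theta)$ by a constant times $\omega e$. If $e>\eta$, compactness already does so:
\[
d_g(\tilde\theta,\hat\theta)\le\operatorname{diam}\Theta\le\eta^{-2}(\operatorname{diam}\Theta)\,\omega e.
\]

Assume then that $e\le\eta$. Lemma~\ref{lem:stab} with $F=\cL^*$ and $f=\cL_N$ gives $b\le8\eta/\mu_-$, by \eqref{eq:convex} and \eqref{eq:good1}. Thus $\omega\le(5+8/\mu_-)\eta=\omega_0$. The geodesics $[\theta^*,\bar\theta]$ and $[\bar\theta,\hat\theta]$ have length at most $1$ and lie in $B(e+b)\subset B(r)$. On both of them, \eqref{eq:similar} gives
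\[
\|\nabla^2u\|\le4\kappa\big(\|\nabla^2u(\theta^*)\|+e+b\big)\le4\kappa\omega.
\]
By \eqref{eq:mvi} along the first geodesic, the vector $v=\nabla u(\bar\theta)$ in \eqref{eq:surrogate} satisfies
\[
\|v\|\le\|\nabla u(\theta^*)\|+4\kappa\big(\|\nabla^2u(\theta^*)\|+e+b\big)\le4\kappa\omega.
\]
By \eqref{eq:tilt} and the choice of $\omega_0$, the correction $\ell=\ell_{\bar\theta,v}$ is therefore small:
\[
|\ell|\le\frac{\varepsilon}{3}\ \text{ on }\Theta,\qquad
\|\nabla^2\ell\|\le4\kappa\Lambda\omega\le\frac{\mu_-}{16}\ \text{ on }B(2r).
\]
The first bound and \eqref{eq:good2} give $\tL_s\ge\tL_s(\theta^*)+\varepsilon/3$ outside $B(r)$, so $\tilde\theta\in B(r)$. The second bound and \eqref{eq:convex} give $\nabla^2\tL_s\succeq\frac{\mu_-}{16}\id$ on $B(2r)$, which contains $[\hat\theta,\tilde\theta]$.

Now apply Lemma~\ref{lem:stab} with $F=\cL_N$ and $f=\tL_s$. The difference $\tL_s-\cL_N=u-\ell$ has zero gradient at $\bar\theta$ by \eqref{eq:critical}, so \eqref{eq:mvi} along $[\bar\theta,\hat\theta]$ gives
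\[
\frac{\mu_-}{16}\,d_g(\tilde\theta,\hat\theta)\le\|\nabla(u-\ell)(\hat\theta)\|\le e\max_{[\bar\theta,\hat\theta]}\|\nabla^2(u-\ell)\|\le4\kappa(1+\Lambda)\,\omega e.
\]
This proves \eqref{eq:main} with $C_2=L'\max\{\eta^{-2}\operatorname{diam}\Theta,\ 64\kappa(1+\Lambda)/\mu_-\}$. \qed

\end{document}
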